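# Flagging the Censored: Censorship Resistance under Concurrent Proposers Can Scale with Block Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Saraf, Kaklamanis, Wadhwa and Elsheimy (AFT 2026) study $n$ rational proposers who each fill $\ell=B/n$ slots of a block of size $B$. They find that economic censorship resistance (eCR) grows linearly in $n$, and that the duplication-penalizing fee mechanism is the best of those they compare. We determine how far this can be improved in their setting of a shared mempool, exogenous tips and non-colluding proposers.

We let each proposer *flag* one transaction in its sub-block. For any $1<w<\ell$, the resulting mechanism has the same symmetric-equilibrium throughput and user payments as the duplication-penalizing one, and multiplies every transaction's eCR by at least $w$. The factor $n$ thus becomes almost $B$, even with two proposers. In exchange, a user may be charged up to $w$ times her tip off the equilibrium path.

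We then consider an adversary who may correlate the proposers, offer arbitrary nonnegative contingent bribes, and select the equilibrium. Under every mechanism with nonnegative payments and the same equilibrium outcome, this adversary can censor a transaction of tip $t$ with probability $s$ for at most $Bst$. A variant of our mechanism, calibrated with two clearing prices of the mempool, forces it to pay at least $B(st-\lambda^+)$, where $\lambda^+$ is the larger of the two prices.

## 1 Introduction

A blockchain with one proposer per block is cheap to censor, since the adversary only has to replace one party's tip. With multiple concurrent proposers, it must compensate every party that could have included the target. Saraf et al. [1] measure this protection by the *economic censorship resistance* (eCR): the adversary's expected spending divided by the user's expected payment on inclusion.

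The best transaction fee mechanism (TFM) in their study is the *duplication-penalizing* TFM (DP), which charges a tip only when exactly one proposer includes the transaction. Its eCR grows linearly in the number of proposers $n$. Under heavy fee burning this takes many proposers: their baseline reaches an eCR of about $2.5$ with $49$. They leave open whether DP is optimal in some family, what upper bounds hold, and what richer bribes can achieve.

**One slot at stake.** In every TFM of [1], a proposer's income is a sum of separate per-transaction payments. A proposer who knows that a transaction is being censored can therefore profit in only one of its $\ell$ slots. Raising the reward for sole inclusion does not help for free, because it attracts more duplicates when nobody is censoring.

However, every transaction used in the DP equilibrium has the same expected value to a proposer. If a proposer may move the fee weight of all its slots onto one transaction, it gains nothing in equilibrium, but it gains $\ell$ times as much from a censored transaction. This suggests the question we study:

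> *With throughput and expected user payments held fixed, how expensive can a fee mechanism make censorship?*

### 1.1 Main contributions

We consider the *flat* bribe of [1], a public payment for omitting the target, and *general attacks*, which may use private signals, contingent payments and any equilibrium. The table gives the cost of censoring a transaction of tip $t_c$ with probability $s$, for $n,\ell\ge2$. Every row concerns TFMs with nonnegative payments that reproduce DP's inclusion probabilities and expected payments in a symmetric equilibrium.

| TFM | Flat bribe | General attack |
|---|---|---|
| Any per-transaction TFM admissible in [1] (Proposition 12) | $\le nst_c$ | $\le nst_c$ |
| Flag TFM, $1<w<\ell$ (Theorems 6 and 9) | $\ge w\times$ DP's cost | $\ge nwst_c-5B\bar t$ |
| Calibrated flag TFM (Theorem 10) | $\ge B(st_c-\lambda^+)$ | $\ge B(st_c-\lambda^+)$ |
| Any TFM (Corollary 13) | not bounded here | $\le Bst_c$ |

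Here $B\bar t$ is the sum of the $B$ largest tips other than $t_c$, and $\lambda^+$ is DP's equilibrium value of a slot when sub-blocks have $\ell-1$ slots. The flag TFM needs no knowledge of the mempool. The calibrated TFM needs two numbers, while the upper bound allows full knowledge.

The last two rows determine the optimum against general attacks up to an additive $B\lambda^+$. When at least $B$ tips exceed $\lambda^+$, this is at most $\ell/(\ell-1)$ times one block's expected tip revenue. For large tips the leading constant is exact, and DP falls short by a factor of at least $B/n$. Both constructions raise the user's worst-case charge by a factor of order $\ell$, and Remark 7 gives conditions under which this is necessary.

## 2 Related Work

**Fee mechanisms for concurrent proposers.** Our model and benchmark come from [1]. Fox, Pai and Resnick [2] introduced a large tip that is paid only to a sole includer, and so is not paid in equilibrium. Our bounty uses this idea. Their model has no capacity constraint and every proposer includes the transaction, whereas we must keep the bounty off the equilibrium path without adding duplicates. For $\ell=1$, DP is the exclusive reward policy of Collet and Korman [3], who prove that it maximizes weighted coverage among symmetric strategies.

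Garimidi, Heimbach and Roughgarden [4] study fee sharing, and Stouka, Ma and Thiery [5] study conditional bribes for inclusion lists. Milionis and Babel [6] make bids and routing endogenous but do not treat censorship. AUCIL [7] uses a correlation device in honest play, which our upper bound does not cover.

**Amplifying the cost of bribery.** The closest idea is in the alerting protocols of Mouallem et al. [8]. They obtain quadratic bribery resistance by paying the slashed stakes of silent nodes to those who alert. FairFIL [9] makes multi-slot censorship cost a full block reward by having a committee check the builder against its mempool view. Our mechanisms neither slash nor verify that censorship occurred. In our setting, omissions also happen in honest play.

**Techniques.** Steering a game with nonnegative outside payments is the subject of $k$-implementation [10]. Bets on other players' deviations appear in Geffner and Tennenholtz [11]. Lemma 8 sums unilateral deviations as in smoothness arguments [12], and the fees of Theorem 10 are a path integral of Aumann–Shapley type [13].

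## 3 Model and Definitions

There are $n\ge2$ risk-neutral proposers and a shared mempool of $m>\ell$ transactions with tips $t_1,\dots,t_m>0$. The proposers simultaneously choose sub-blocks of exactly $\ell\ge2$ transactions. The block is their union, and $B=n\ell$. A burnt base fee enters the denominator of eCR but does not affect the proposers.

**Definition 1 (TFM).** A TFM gives each proposer a finite set of *messages*. Each message specifies a sub-block and possibly other data, and every sub-block is available. On a message profile $a$, proposer $j$ is paid $F_j(a)\ge0$.

**Definition 2 (cost of censorship).** Fix a target $c$ and $s\in(0,1]$. An *attack* consists of

- a joint distribution of private signals to the proposers;
- bribes $b_j\ge0$, which may depend on all signals and messages;
- a Bayes–Nash equilibrium of the simultaneous game with payoffs $F_j+b_j$.

Let $C_c(s)$ be the infimum of $\mathbb E\sum_jb_j$ over attacks in which $c$ is absent from the block with probability at least $s$. Define $C^{\rm flat}_c(s)$ in the same way, but with no signals, a symmetric equilibrium, and a fixed bribe $b$ paid to each proposer who omits $c$.

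Thus $C_c\le C_c^{\rm flat}$. The flat cost is the bribery cost of [1], with the adversary choosing when there are several symmetric equilibria. The eCR of $c$ is its flat cost divided by its expected unbribed payment conditional on inclusion.

We next recall the DP equilibrium. Write $x_+=\max(x,0)$ and
$$\phi_i(x)=\bigl(1-(x/t_i)^{1/(n-1)}\bigr)_+ .$$
The sum $\sum_i\phi_i$ decreases continuously and strictly from $m$ to $0$ on $[0,\max_it_i]$. Hence there are unique *clearing prices* $0<\lambda<\lambda^+$ with
$$\sum_i\phi_i(\lambda)=\ell,\qquad \sum_i\phi_i(\lambda^+)=\ell-1 .$$
In the symmetric equilibrium of DP, each proposer includes $i$ with probability $\pi_i=\phi_i(\lambda)$ [1, Section 4]. Note that
$$t_i(1-\pi_i)^{n-1}=\min(t_i,\lambda).\tag{1}$$

**Definition 3 (DP outcome).** A symmetric equilibrium has the *DP outcome* if its inclusion probabilities are $\pi$, each transaction $i$ pays $n\pi_i\lambda$ in expected tips, and these tips are the proposers' whole income.

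Such an equilibrium has DP's throughput and eCR denominators, and total expected proposer revenue $R=B\lambda$.

We will use one standard fact. Any vector in $[0,1]^m$ with integer sum $k$ is the vector of marginals of a random $k$-subset [1, Section 4.2].

## 4 The Flag Mechanism and Its Equilibria

### 4.1 The Mechanism

**Definition 4 (flag mechanisms).** A message is a sub-block with an optional flag on one of its members. The parameters are a weight $w\in(1,\ell]$, ordinary rates $o_i(K)\ge0$, and shares $\gamma_i(N)\ge0$. Put $\varepsilon=(\ell-w)/(\ell-1)$. If $K\ge1$ proposers include transaction $i$, its sender pays the following.

1. *Ordinary payments.* Each includer who flagged nothing receives $o_i(K)$. Each includer who flagged a different transaction receives $\varepsilon\,o_i(K)$.
2. *Bounty.* If $K=1$ and the includer flagged $i$, it receives $wt_i$.
3. *Finder's fees.* If $K\ge2$ and some includer flagged $i$, each includer who did not flag $i$ receives $wt_i\gamma_i(K-1)$.

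The *flag TFM* has $1<w<\ell$, $o_i(K)=t_i\mathbf 1[K=1]$ and $\gamma_i(N)=3^{1-N}$.

When nobody flags, the flag TFM is DP. Since $w+(\ell-1)\varepsilon=\ell$, a flag only redistributes a proposer's fee weight. Since $N3^{1-N}\le1$, no sender pays more than $wt_i$ in tips.

The finder's fees matter against general attacks. Without them, an adversary could reserve one transaction for each proposer to flag alone, and other users' bounties would replace its bribes.

### 4.2 Equilibria under a Flat Bribe

**Setup.** Fix a symmetric equilibrium of the flag TFM under a flat bribe $b\ge0$ against $c$. Let $p_i$ be its inclusion probabilities and let $v_i=t_i(1-p_i)^{n-1}$. A message is *played* if it has positive probability. A transaction is *flagged* if some played message flags it.

Let $g_i$ be the expected finder's fee from including $i$ without flagging it. Then $g_i>0$ if $i$ is flagged, and $g_i=0$ otherwise. Apart from the bribe, the payoffs of a sub-block $S$ with no flag and with a flag on $i$ are
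$$U(S)=\sum_{k\in S}(v_k+g_k),\qquad U(S,i)=wv_i+\sum_{k\in S\setminus\{i\}}(\varepsilon v_k+g_k).$$
Let $X$ be the set of all transactions if $b=0$, and of all but $c$ if $b>0$. Put $\lambda'=\max_{i\in X}v_i$.

**Lemma 5 (equilibrium structure).**

1. If $(S,i)$ is played, then $v_k<v_i$ for some $k\in S$.
2. No transaction in $X$ is flagged.
3. Every $k\in X$ with $p_k>0$ has $v_k=\lambda'$.

*Proof.* (1) Since $w-1=(1-\varepsilon)(\ell-1)$, the inequality $U(S,i)\ge U(S)$ reads
$$(1-\varepsilon)\sum_{k\in S\setminus\{i\}}(v_i-v_k)\ge g_i>0 .$$

(2) Suppose otherwise. Let $i$ minimize $v$ among the flagged transactions in $X$, and let $i_0$ minimize $v$ among all flagged transactions. Take a played message $(S,i_0)$. By part 1, some $k\in S$ has $v_k<v_{i_0}\le v_i$. This $k$ is not flagged, so $g_k=0$.

Since $v_i>0$, we have $p_i<1$, so some played message has a sub-block $S'$ without $i$. Every $h\in S'\cap X$ has $v_h\ge v_i$. Otherwise $h$ would be unflagged by the choice of $i$, and replacing $h$ by $i$ would be profitable.

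So $(S'\cap X)\cup\{i\}$ contains at least $\ell$ members of $X$ whose value exceeds $v_k$. As $S$ contains $k$, it misses one of them, say $h$. Replacing $k$ by $h$ in $(S,i_0)$ gains at least $\varepsilon(v_h-v_k)>0$ and forfeits no bribe. This is a contradiction.

(3) Suppose $k\in X$ has $p_k>0$ and $v_k<\lambda'=v_i$, where $i\in X$. Then $p_i<1$, so a played sub-block omits $i$. By part 2 and the same exchange, all its members in $X$ have value $\lambda'$. Together with $i$, this gives at least $\ell$ members of $X$ of value $\lambda'$. A played sub-block containing $k$ misses one of them, and exchanging the two is profitable. ∎

**Theorem 6 (same outcome, $w$ times the eCR).** For every mempool and every $1<w<\ell$, the following hold for the flag TFM.

1. Without a bribe, its symmetric equilibria are exactly the flag-free strategies with marginals $\pi$. All of them have the DP outcome.
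2. For every $c$ and $s$, its flat cost is at least $w$ times that of DP. It is also at least $nw(st_c-\lambda)$.

*Proof.* (1) By Lemma 5, an equilibrium has no flags and satisfies $p_i=\phi_i(\lambda')$ for all $i$. Since $\sum_ip_i=\ell$, we get $\lambda'=\lambda$. Conversely, against a flag-free strategy with marginals $\pi$, equation (1) shows that every message earns at most $\ell\lambda$, and that the played messages earn exactly this.

(2) Take an equilibrium with $(1-p_c)^n\ge s$. If $b=0$, then $p=\pi$. In that case DP's cost is also zero, and $st_c\le\lambda$ by (1).

Now let $b>0$. A played message that omits $c$ earns $\ell\lambda'+b$. Replacing one of its members by $c$ and flagging $c$ would earn $wv_c+(\ell-w)\lambda'$. Therefore
$$b\ge wb',\qquad\text{where } b'=(v_c-\lambda')_+ .\tag{2}$$

We claim that $p_c>0$ implies $v_c\ge\lambda'$. If $v_c<\lambda'$, then $c$ is unflagged by parts 1 and 3 of Lemma 5. A played message containing $c$ would then earn less than $\ell\lambda'$, which is impossible.

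Consider DP with flat bribe $b'$ and opponents whose marginals are $p$. By the claim, every transaction has value at most $\lambda'$ net of the forgone bribe, with equality on the support of $p$. So $p$ is a DP equilibrium. It censors $c$ with the same probability, and by (2) it costs at most $1/w$ as much.

Finally, suppose $st_c>\lambda$. Then $v_c\ge st_c>\lambda$, so $p_c<\pi_c$. Some $i\ne c$ therefore has $p_i>\pi_i$, and $\lambda'=v_i<\lambda$. By (2), the cost is
$$n(1-p_c)b\ge nw\bigl((1-p_c)^nt_c-\lambda\bigr)\ge nw(st_c-\lambda).\qquad∎$$

**Remark 7 (worst-case charges).** A user must be able to cover $wt_i$, although she never pays more than $t_i$ in tips in the unbribed symmetric equilibrium. Alternatively, all payments can be divided by $w$. Then nobody pays more than her tip, the flat cost is at least DP's, and expected tips fall by a factor of $w$.

Every payment comes from the sender of the transaction concerned, so a proposer gains nothing by fabricating a transaction for its own sub-block. For mechanisms with this property, a large worst-case charge is necessary. Suppose that a TFM sees only the messages and treats equal tips alike. Suppose also that, on the mempool without $c$, it has an equilibrium in which fabrication is unprofitable. Let $E$ be the largest possible charge to the sender of $c$. Including $c$ gains a proposer at most $E$, since it could otherwise profit by fabricating a copy of $c$. Hence $C_c(1)\le nE$, and a cost of order $Bt_c$ requires $E$ of order at least $\ell t_c$.

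## 5 Censorship Resistance against General Attacks

### 5.1 An Accounting Lemma

**Setup.** Fix a flag mechanism and a target $c$. Choose numbers $r_i\in[0,1]$ for $i\ne c$ with $\sum_{i\ne c}r_i\le\ell-1$. For $0\le N\le n-1$, put
$$h_i(N)=\mathbf 1[N=0]+(1-r_i)N\gamma_i(N)-r_i(n-1-N)\gamma_i(N+1),$$
omitting terms whose coefficient is zero.

**Lemma 8.** Let $\mu\ge0$ satisfy $t_ih_i(N)\le\mu$ for all $i\ne c$ and all $N$. Suppose that in every profile,
$$w\mu\cdot(\text{number of flags})+(\text{ordinary payments for transactions other than }c)\le Z .$$
Then $C_c(s)\ge nwst_c-Z$.

*Proof.* Fix an attack and consider the following deviation by proposer $j$. It first computes its equilibrium message $a_j$. It then draws an independent set of $\ell-1$ transactions other than $c$, containing each $i$ with probability at least $r_i$, and submits this set together with $c$. If $a_j$ includes $c$ without flagging it, the new message has no flag. Otherwise it flags $c$. Call this message $a_j'$.

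Bribes are nonnegative and the deviation is unprofitable, so
$$\mathbb E\sum_jb_j\ \ge\ \mathbb E\sum_j\bigl(F_j(a_j',a_{-j})-F_j(a)\bigr).\tag{3}$$
We fix $a$ and bound the right side one transaction at a time.

*The target.* If $c$ is absent from $a$, each of the $n$ deviations gains $wt_c$. Otherwise no deviation lowers the deviator's income from $c$. A proposer who omitted $c$ had no such income. A proposer who included $c$ keeps its bounty or finder's fee, and its ordinary payment cannot fall.

*Bounties and fees on $i\ne c$.* These are paid in $a$ only if someone flags $i$. Fix one such proposer $k$, and let $N$ count the other includers of $i$. The bounty and fees total at most
$$wt_i\bigl(\mathbf 1[N=0]+N\gamma_i(N)\bigr).$$
When $j\ne k$ deviates, it includes $i$ unflagged with probability at least $r_i$. It then earns a fee of $wt_i\gamma_i(N)$ if it was one of the $N$ includers, and $wt_i\gamma_i(N+1)$ otherwise. Summed over all deviations, the net loss is at most $wt_ih_i(N)\le w\mu$.

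*Ordinary payments on $i\ne c$.* At worst, all of these are lost.

So, conditional on $a$, the right side of (3) is at least $nwt_c\mathbf 1[c\text{ absent}]-Z$. Taking expectations proves the lemma. ∎

### 5.2 Applying the Lemma to the Flag TFM

Let $H$ consist of the $B$ highest-tip transactions other than $c$, or all of them if there are fewer. Put $\bar t=\frac1B\sum_{i\in H}t_i$.

**Theorem 9.** For every mempool, $c$ and $s$, the flag TFM satisfies $C_c(s)\ge nwst_c-5B\bar t$.

*Proof.* Take $r_i=\min\{1,(\ell-1)t_i/(B\bar t)\}$ for $i\in H$, and $r_i=0$ otherwise. We verify that $\mu=4\bar t$ works.

**Case 1: $r_i=0$.** Here $h_i\le1$ and $t_i\le\bar t$.

**Case 2: $r_i=1$.** Here $h_i\le0$, because $(n-1)\gamma_i(1)\ge1$.

**Case 3: $0<r_i<1$.** Put $y=(n-1)r_i$. Then $h_i(0)=1-y\le1/y$. For $N\ge1$, using $\gamma_i(N)\ge\gamma_i(N+1)=3^{-N}$,
$$h_i(N)\le3^{-N}(3N-y)\le\frac{9N^2}{4\cdot3^N}\cdot\frac1y\le\frac1y .$$
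Hence $t_ih_i(N)\le B\bar t/((n-1)(\ell-1))\le4\bar t$.

There are at most $n$ flags. Ordinary payments come from at most $B$ transactions, each paying at most its tip. We may therefore take $Z=4nw\bar t+B\bar t\le5B\bar t$. ∎

### 5.3 A Calibrated Mechanism

Theorem 9 says nothing about tips below roughly $5\bar t/s$. If the protocol knows the clearing prices, this threshold can be replaced by $\lambda^+/s$. We choose the fees so that $h_i(N)$ does not depend on $N$. The bound is then unaffected by how the adversary arranges duplicates.

The *calibrated flag TFM* has $w=\ell$ (so $\varepsilon=0$), $o_i(K)=\min(t_i,\lambda)$, and
$$\gamma_i(N)=\int_0^1\bigl((1-r_i)z\bigr)^{N-1}(1-r_iz)^{n-1-N}\,dz,\qquad r_i=\phi_i(\lambda^+).$$
It depends on the mempool only through $\lambda$ and $\lambda^+$, and it does not depend on the target. Since $\gamma_i(N)\le1/N$, no sender pays more than $\ell t_i+n\lambda$ in tips.

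**Theorem 10.** For every mempool, the calibrated flag TFM has a symmetric equilibrium with the DP outcome. For every $c$ and $s$, it satisfies
$$\boxed{\,C_c(s)\ \ge\ B\,(st_c-\lambda^+).\,}$$

*Proof.* *Equilibrium.* Suppose the other proposers use marginals $\pi$ and no flags. An unflagged message earns at most $\ell\lambda$, with equality on the support of $\pi$. By (1), a flag on $i$ earns $\ell\min(t_i,\lambda)\le\ell\lambda$. So this is an equilibrium, and transaction $i$ pays $n\pi_i\lambda$ in expectation.

*Cost.* Apply Lemma 8 with the $r_i$ above, whose sum over $i\ne c$ is at most $\ell-1$. Let
$$\Phi(z)=\bigl((1-r_i)z\bigr)^N(1-r_iz)^{n-1-N}.$$
Integrating $\Phi'$ over $[0,1]$ gives
$$(1-r_i)^{n-1}-\mathbf 1[N=0]=(1-r_i)N\gamma_i(N)-r_i(n-1-N)\gamma_i(N+1).$$
Thus $t_ih_i(N)=t_i(1-r_i)^{n-1}\le\lambda^+$ for every $N$, and we take $\mu=\lambda^+$. In a profile with $f$ flags, ordinary payments total at most $(n-f)\ell\lambda$. Since $f\ell\lambda^++(n-f)\ell\lambda\le B\lambda^+$, we may take $Z=B\lambda^+$. ∎

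We do not claim that this equilibrium is unique. The cost bound holds whichever equilibrium the adversary selects.

## 6 Upper Bounds and Comparison of TFMs

### 6.1 An Attack on Every TFM

The next theorem allows payments to depend arbitrarily on the mempool and on the proposers' identities.

**Theorem 11.** Fix any TFM and any mixed Nash equilibrium $\sigma$ of the unbribed game. Let $R$ be the total expected proposer revenue, and let $Q_c$ be the probability that $c$ is absent.

1. If every proposer includes $c$ with probability $p_c<1$, then $C_c(s)\le sR/(1-p_c)^{n-1}$.
2. In all cases, $\sum_cQ_c\,C_c(1)\le(B-\ell)R$.

*Proof.* Let $R_j$ be the expected revenue of $j$, and let $Q_{jc}$ be the probability that $j$ omits $c$, so that $Q_c=\prod_jQ_{jc}$. Suppose $Q_c>0$.

Let $\sigma_j'$ be $\sigma_j$ conditioned on omitting $c$. Let $V_j(a_j)$ be the expected payment for message $a_j$ against $\sigma'_{-j}$, and let $M_j=\max_{a_j}V_j(a_j)$. Because $\sigma$ is an equilibrium and $F_j\ge0$, every message satisfies
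$$R_j\ \ge\ \mathbb E\,F_j(a_j,\sigma_{-j})\ \ge\ \frac{Q_c}{Q_{jc}}V_j(a_j).$$
Hence $M_j\le Q_{jc}R_j/Q_c$.

The adversary pays $j$ the amount $M_j-V_j(a_j)$ if $a_j$ omits $c$, and nothing otherwise. Against $\sigma'_{-j}$, every message that omits $c$ now earns $M_j$, and no message earns more. So $\sigma'$ is an equilibrium, and it always censors $c$. As $\sigma'$ is the law of $\sigma$ conditioned on the absence of $c$,
$$Q_c\,C_c(1)\ \le\ \sum_jQ_{jc}R_j-\mathbb E_\sigma\Bigl[\mathbf 1[c\text{ absent}]\sum_jF_j\Bigr].\tag{4}$$
This inequality holds trivially when $Q_c=0$.

For part 1, drop the last term of (4). Then use a public coin to run the attack with probability $s$, leaving $\sigma$ in place otherwise.

For part 2, sum (4) over $c$. Each proposer omits exactly $m-\ell$ transactions, and at least $m-B$ are absent from the block. The sum is therefore at most $(m-\ell)R-(m-B)R$. ∎

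### 6.2 Per-Transaction TFMs

In the TFMs of [1], including $i$ raises a proposer's nonnegative payment for $i$ by some $T(t_i,k)\ge0$, where $k$ counts the other includers. Put $u_i(p)=\mathbb E\,T(t_i,\mathrm{Bin}(n-1,p))$. Such a TFM is *admissible* when each $u_i$ is strictly decreasing. We use two facts from [1, Sections 4 and 5].

- The symmetric equilibrium has a threshold $\lambda^*$ with $u_i(p_i)\ge\lambda^*$ when $p_i>0$, and with equality when $0<p_i<1$.
- If $p_c>p^*:=1-s^{1/n}$, the flat bribe $u_c(p^*)-\lambda_{-c}$ lowers the inclusion probability of $c$ to $p^*$. Here $\lambda_{-c}\ge0$ is the threshold of the game without $c$ at capacity $\ell-p^*$.

**Proposition 12.** For such a TFM with equilibrium revenue $R$, every $c$ with $p_c<1$ satisfies
$$C_c^{\rm flat}(s)\le\frac{sR}{\ell\,(1-p_c)^{n-1}} .$$
With the DP outcome, $C_c^{\rm flat}(s)\le nst_c$.

*Proof.* If $p_c\le p^*$, the cost is zero. Otherwise $u_c(p_c)=\lambda^*$ and $R\ge n\sum_ip_iu_i(p_i)\ge B\lambda^*$. The function $u_c(p)/(1-p)^{n-1}$ is a polynomial in $p/(1-p)$ with nonnegative coefficients, so it is nondecreasing. The cost is thus at most
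$$n(1-p^*)u_c(p^*)\le\frac{n(1-p^*)^n\lambda^*}{(1-p_c)^{n-1}}\le\frac{sR}{\ell(1-p_c)^{n-1}} .$$
For the last claim, substitute $R=B\lambda$ and (1). ∎

For DP itself, $\lambda_{-c}\le\lambda$ whenever a bribe is needed, so its flat cost is at least $n(st_c-\lambda)$. DP is therefore optimal up to an additive $n\lambda$ among admissible per-transaction TFMs with its outcome.

### 6.3 Comparing the Bounds

**Corollary 13 (optimality).** Fix a mempool, and let $D$ be the expected number of distinct transactions included under $\pi$.

1. Every TFM with the DP outcome has $C_c(s)\le Bst_c$. The calibrated flag TFM comes within $B\lambda^+$ of this for all $c$ and $s$ at once.
2. Suppose at least $B$ tips exceed $\lambda^+$. Then $B\lambda^+\le\frac{\ell}{\ell-1}R$. Moreover, among TFMs with the DP outcome, the calibrated flag TFM attains at least a fraction
$$\frac{D-\ell}{B-\ell}-\frac1{\ell-1}$$
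of the best possible value of $\sum_cQ_cC_c(1)$.

Part 1 is tight in ratio as $t_c\to\infty$ with the other tips fixed, because $\lambda^+$ is less than the second-largest tip. Part 2 applies even when all tips are close to the clearing price. For large $n$ and $\ell$, its fraction is approximately the throughput $D/B$.

*Proof.* (1) If $\pi_c=0$, the cost is zero. Otherwise apply Theorem 11 with $R=B\lambda$ and (1). The second claim is Theorem 10.

(2) Put $\alpha=1/(n-1)$, and let $k\ge B$ tips exceed $\lambda^+$. For those transactions, $1-\pi_i=(\lambda/\lambda^+)^\alpha(1-r_i)$. Summing over them gives $k-\ell\le(\lambda/\lambda^+)^\alpha(k-\ell+1)$. Hence $(\lambda/\lambda^+)^\alpha\ge1-\alpha/\ell$, and Bernoulli's inequality gives $\lambda/\lambda^+\ge1-1/\ell$. This proves the first claim.

In the sums below, $c$ ranges over transactions with $t_c>\lambda$, and $x_c=\min(t_c,\lambda^+)$. By (1),
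$$\sum_cQ_c(t_c-\lambda)=\lambda\sum_c(1-\pi_c-Q_c)=\lambda(D-\ell).$$
Also,
$$\pi_c-r_c=(1-r_c)\bigl(1-(\lambda/x_c)^\alpha\bigr)\ge\alpha\,Q_c(x_c-\lambda)/\lambda^+ .$$
The left sides sum to $1$, so $\sum_cQ_c(x_c-\lambda)\le(n-1)\lambda^+$. Theorem 10 gives $C_c(1)\ge B(t_c-x_c)$, and therefore
$$\sum_cQ_cC_c(1)\ge R\Bigl(D-\ell-\frac{(n-1)\ell}{\ell-1}\Bigr).$$
Dividing by the bound $(B-\ell)R$ of Theorem 11 completes the proof. ∎

Changing the outcome cannot give most included transactions more than order $B$ times the average fee, as long as throughput stays constant and $n$ is not too small.

**Corollary 14 (constant throughput).** Consider a TFM funded by its users, with a symmetric equilibrium that includes $\theta B$ distinct transactions in expectation. Suppose $n\ge4/\theta$, and let $\bar P$ be the total expected user payment divided by $\theta B$. Then transactions accounting for at least half of the expected inclusions have $C_c(1)\le\theta\,16^{1/\theta}B\bar P$.

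*Proof.* Since $\sum_cp_c=\ell$, fewer than $\theta B/2$ transactions have $p_c>2/(n\theta)$. Each remaining transaction has $p_c\le1/2$, so $(1-p_c)^{n-1}\ge4^{-np_c}\ge16^{-1/\theta}$. Apply Theorem 11 with $R\le\theta B\bar P$. ∎

**Example 15 (equal tips).** Let $m=B+1$, with all tips equal to $t$ and no burn. Under DP, and under the uncalibrated flag TFM, $C_c(1)=0$. The adversary recommends disjoint unflagged sub-blocks that avoid $c$, and no deviation earns more than the resulting $\ell t$.

For the calibrated TFM, $\lambda^+=t\bigl(1-\frac{\ell-1}{B+1}\bigr)^{n-1}\le te^{-1/5}$. So every transaction has $C_c(1)\ge Bt/6$. Here $\bar P\le t$ and $\theta\ge1-1/e$, so the order $B$ in Corollary 14 is attained.

**Example 16 (the baseline of [1]).** Take $m=250$, $B=200$, $s=0.9$, Pareto$(1,2.5)$ tips, and a base fee of $8.7$ times the mean tip, which is $14.5$. For this illustration only, we replace the sampled tips by their distribution.

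With $n=2$, the equation $1-\lambda\,\mathbb E[1/t]=0.4$ gives $\lambda=0.84$. An included user pays at most $14.5+2\lambda=16.18$ in expectation. With $w=99$, Theorem 6 gives an average flat cost of at least $198(1.5-0.84)>130$. Two proposers thus reach an eCR above $8$, compared with about $2.5$ reported in [1] for $49$ proposers under DP.

## 7 Conclusion

With a shared mempool, exogenous tips, nonnegative payments and the DP outcome held fixed, we found that:

1. DP is nearly optimal against flat bribes among admissible per-transaction TFMs.
2. One optional flag per sub-block multiplies its eCR by almost $B/n$, at the price of a larger off-path charge.
3. Against general attacks, the best cost achievable by a TFM that knows the clearing prices lies between $B(st_c-\lambda^+)$ and $Bst_c$.

Three questions remain. The first is whether the guarantee of Theorem 10 is possible without calibration. Example 15 shows that the flag TFM does not achieve it.

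The second concerns collusion and private order flow. Colluding proposers, or a proposer who alone has seen a transaction, can collect bounties when nobody is censoring. Strategic users would take this into account when bidding.

Finally, our upper bound assumes that honest proposers randomize independently, and our lower bounds assume that proposers move simultaneously and cannot bind themselves to the adversary. We do not know how much of the factor $B/n$ survives without these assumptions.
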